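# A Three-Step Witness for the Non-Permutability of β and δ⁺

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wirth showed that β-steps and δ⁺-steps are not generally permutable by analyzing a formal proof of the limit theorem for sums. We obtain the same theorem from the sequent ∃x.(P(x)∧P(x)), ¬∃y.P(y), which has a proof in three steps. Under Wirth's threshold of 1 for γ-multiplicity, exchanging the last two steps would force one term to equal two different parameters. The argument is syntactic, and treats his sequent calculus together with free-variable tableaux whose only δ-rules are the δ⁺-rules. A supplement shows that Cut and valid lemmas do not help in the sequent calculus, provided that the exhausted γ-formula is deleted, as it is in Wirth's proof.

## 1 Motivation

The liberalized δ⁺-rule of Hähnle and Schmitt [6] allows a free variable to be instantiated with a parameter that was introduced later than the variable. One might therefore expect that δ⁺-steps can be postponed at will. Wirth [11] proved that they cannot: if a β-step is moved above a δ⁺-step, there may be no way left to close the proof at the given γ-multiplicity.

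His witness is a formal proof of (lim+), the theorem that limits commute with sums. After a premature β-step, he isolates three sequents and shows that they cannot be closed simultaneously. To do so he transforms a hypothetical proof, evaluates its conclusions in the real numbers, and appeals to soundness. He chose a realistic example on purpose, and remarks that somewhat smaller artificial ones may exist [11, Note 3]. We know of no other proof of the theorem.

Here we give an example with one unary predicate and no function symbols. The two branches of its β-step are identical, and the failure can be read off a list of five kinds of formulas. We review earlier work in §2, fix the calculi in §3, present the example in §4, and discuss it in §5. The proof of the theorem consists of §4, §6.1 and §6.2. In §6.3 we add lemma application and Cut. From [11] we use definitions only.

## 2 Introduction to the Order of β- and δ-Steps

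We use Smullyan's classification of steps into α, β, γ and δ [7]. With the non-liberalized δ⁻-rule, a γ-step cannot in general be moved above a δ-step; see Wallen [8]. The standard illustration of what the δ⁺-rule gains is the sequent P(u), ∀y.¬P(y) with a free γ-variable u, which arises from the drinker formula ([9, Example 1.2], [11, Example 5.1]). Our example is essentially this one with the atom P(u) doubled.

The two effects that we combine are also known.

- **A free variable has the same value on both sides of a β-step.** Antonsen [2] motivates variable splitting with the sequent ∀x Px ⊢ Pa ∧ Pb, where an early γ-step yields one variable that would have to become both a and b. In our example, the premature β-step is itself the reason why two distinct terms appear.
- **The δ⁺-rule gives one formula different parameters on different branches.** Beckert, Hähnle and Schmitt [4] introduced the δ⁺⁺-rule to avoid this, and showed that it shortens proofs. The same distinction separates the calculi LK⁺ and LK⁺⁺ of Aguilera and Baaz [1]. Baaz and Gamsakhurdia [3, Theorem 8 and Example 1] separate an eigenvariable shared between branches at the cost of duplicating inferences.

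## 3 Background Required for the Example

### 3.1 The Sequent Calculus

We recall the calculus of [11, Figure 1], which is taken from [10], over a first-order language. A *sequent* is a list of formulas, read disjunctively; we ignore their order. The *conjugate* $\overline A$ is B if A is ¬B, and is ¬A otherwise. There are three disjoint sorts of free variables: γ-, δ⁻- and δ⁺-variables. The γ- and δ⁺-variables are called *rigid*.

Trees grow downwards. A step reduces a leaf, its *conclusion*, to one or two *premises*. It replaces a principal formula by side formulas as follows, where "/" separates the two premises of a β-step. A γ-step also keeps its principal formula.

| Type | Principal formula | Side formulas, respectively |
|---|---|---|
| α | $\neg\neg A$; $A\vee B$; $\neg(A\wedge B)$; $A\Rightarrow B$; $A\Leftarrow B$ | $A$; $A,B$; $\overline A,\overline B$; $\overline A,B$; $A,\overline B$ |
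| β | $A\wedge B$; $\neg(A\vee B)$; $\neg(A\Rightarrow B)$; $\neg(A\Leftarrow B)$ | $A/B$; $\overline A/\overline B$; $A/\overline B$; $\overline A/B$ |
| γ | $\exists x.A(x)$; $\neg\forall x.A(x)$ | $A(t)$; $\overline{A(t)}$, for any term $t$ |
| δ⁻, δ⁺ | $\forall x.A(x)$; $\neg\exists x.A(x)$ | $A(a)$; $\overline{A(a)}$ |

In a δ⁻- or δ⁺-step, a is a variable of the corresponding sort that is new to the whole tree. We call it the *parameter introduced* by the step.

A *proof tree* is built from its root by such steps and by substitutions for γ-variables, which are applied to the whole tree. During the construction a directed graph R, the *variable-condition*, is accumulated and must stay acyclic:

- a δ⁺-step adds an edge to a from each free variable of its principal formula;
- a δ⁻-step adds an edge to a from each rigid variable of its conclusion;
- replacing u by a term s adds an edge to u from each free variable of s.

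The optional choice-conditions of [10] do not affect which of these steps are possible, so we omit them.

An *axiom* is a sequent that lists a formula and its negation. A tree is *closed* if all its leaves are axioms. Its *γ-multiplicity* is the largest number of γ-steps applied to one formula along one branch.

### 3.2 Tableaux

In the free-variable tableau calculi of [5, 6], a step extends one branch, and substitutions act on the whole tableau. A δ⁺-step inserts a term f(u₁,…,uₙ), where u₁,…,uₙ are the free variables of the principal formula and f is new to the tableau. Our only δ-formula has no free variables, so this term will be a constant. We call it a parameter as well.

We read a branch as the sequent of the conjugates of its formulas. A closed branch then reads as an axiom. The tableau steps read as the steps of §3.1, except that every principal formula is kept and no graph R is needed.

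In both calculi, substitutions leave parameters untouched, so a parameter that has been introduced is never new again. Hence:

> **(N)** No parameter is introduced by two different steps of a proof tree.

## 4 The Example Proof

### 4.1 Initialization

Let P be a unary predicate symbol, and put

$$G := \exists x.\,(P(x)\wedge P(x)),\qquad D := \neg\exists y.\,P(y).$$

Our root is the sequent G, D. As a tableau, it is the branch ¬G, ∃y.P(y) (see also Note 1). A γ-step with a new free γ-variable u yields

$$P(u)\wedge P(u),\ G,\ D. \tag{1}$$

Both a β-step and a δ⁺-step are applicable to (1).

### 4.2 Failure: β First

The β-step reduces (1) to two copies of P(u), G, D. Each copy can obtain a parameter from D, but u can be instantiated with only one of the two.

**Lemma 4.1.** *In either calculus, consider a proof tree of γ-multiplicity 1 with root G, D that begins with a γ-step on G, followed immediately by the β-step on its side formula. Such a tree is not closed, whatever substitutions were applied in its construction.*

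The proof is in §6.1.

### 4.3 Success: δ⁺ First

Apply instead a δ⁺-step with parameter c to (1), then the β-step, and finally the substitution {u ↦ c}. The substitution is allowed: D has no free variables, so the only edge of R goes from c to u. We obtain the following closed tree T of γ-multiplicity 1.

```
                 G, D
                   |  γ
           P(c)∧P(c), G, D
                   |  δ⁺   (step S₀)
         P(c)∧P(c), G, ¬P(c)
              /         \  β   (step S₁)
   P(c), G, ¬P(c)     P(c), G, ¬P(c)
```

The same three steps yield a closed tableau. It is closed on atoms by a most general unifier, so it also respects the usual restrictions on closure.

## 5 Discussion

The example reproduces the observations that Wirth makes for (lim+) in [11, §§4.5 and 5].

**δ⁻ instead of δ⁺.** A δ⁻-step at (1) adds an edge from u to c, which forbids {u ↦ c}. The δ-step must then precede the γ-step, and hence also the β-step. This is how the older non-permutability conceals the present one.

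**δ⁺⁺ instead of δ⁺.** The δ⁺⁺-rule gives up (N). Both branches of §4.2 may then introduce the same c, and {u ↦ c} closes them.

**A second γ-step.** With γ-multiplicity 2, we can close the first branch of §4.2 using u, and repeat §4.3 on the second branch with new variables. So the threshold matters here, just as it does for (lim+).

## 6 Proof of the Non-Permutability

### 6.1 Proof of Lemma 4.1

Consider the tree after all substitutions have been applied, and let t be the term of its initial γ-step. Let U be either of the two subtrees below the β-step. We claim that every formula in a sequent of U is one of

$$G,\qquad D,\qquad P(t)\wedge P(t),\qquad P(t),\qquad \neg P(a)\ \text{ with } a \text{ a parameter introduced in } U .$$

This holds at the root of U, and every step in U preserves it. Indeed, G cannot be expanded again, a δ-step on D adds some ¬P(a), a β-step on P(t)∧P(t) adds P(t), and no rule applies to a literal.

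The only negations in the list are D and the formulas ¬P(a), and ∃y.P(y) is not in the list. So an axiom in U must contain P(t) and some ¬P(a) with t = a. Therefore:

> **(∗)** If U is closed, then t is a parameter introduced in U.

The two subtrees are disjoint and share the same t. By (N), they are not both closed. ∎

### 6.2 Permutability and the Theorem

We restate the definition of [11, §6.2]. A step is specified by its rule, its principal formula, the term or parameter it inserts (if any), and its *context*, which consists of the other formulas of its conclusion.

**Definition 6.1 (Permutability).** Steps S₁ and S₀ are *permutable for the threshold m* if the following holds. Let T be any closed proof tree within γ-multiplicity m in which

1. S₁ is applied to a premise of S₀, and
2. S₁, with a suitable context, is applicable to the conclusion of S₀.

Then there is a closed proof tree within γ-multiplicity m that differs from T only in the subtree starting with S₀, and in which that subtree starts with S₁ in the context from item 2.

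Two rules are *generally permutable* if all their steps are permutable for all thresholds.

**Corollary 6.2.** *In either calculus, the steps S₁ and S₀ of §4.3 are not permutable for the threshold 1.*

*Proof.* The tree T of §4.3 is closed, has γ-multiplicity 1, and satisfies item 1. It satisfies item 2 because P(c)∧P(c) occurs in the conclusion of S₀. The tree demanded by Definition 6.1 would have root G, D and would begin with the γ-step followed by the β-step. Lemma 4.1 excludes this. ∎

The corollary concerns the β-rule for ∧ and the δ⁺-rule for ¬∃ at the threshold 1. These are the same rules and the same threshold as in [11]. It gives at once:

**Theorem 6.3 (Wirth).** *General permutability of β-steps and δ⁺-steps fails*

- *in the sequent calculus of §3.1, where both δ⁻- and δ⁺-rules are available, and*
- *in the free-variable tableau calculi of §3.2, where the δ⁺-rules are the only δ-rules.* ∎

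Lemma 4.1 allows an arbitrary term t. The failure therefore persists if Definition 6.1 is relaxed so that the permuted tree may instantiate the γ-variables differently from T.

### 6.3 Supplement: Lemma Application and Cut

Wirth states his non-closability lemma for the rules of §3.1, but his calculus also offers lemma application. For completeness, we show that our example withstands this too.

Call a step with zero or more premises *locally sound* if its conclusion is true under every structure and valuation that make all its premises true. Cut is locally sound. So is the application of a *valid* lemma or axiom, meaning one that is true under all structures and valuations. Extend the sequent calculus by all locally sound steps, and let a step without premises close its branch.

The threshold must now be enforced by deleting G after its expansion, as is done with the exhausted γ-formulas in [11, §6.1]. Otherwise the valid root G, D could itself be used as a lemma to close both branches. The tree T stays closed under this deletion, and a premature β-step leaves two copies of P(t), D. So it suffices to prove (∗) again.

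**Lemma 6.4.** *In a proof tree of the extended sequent calculus, let U be a closed subtree with root P(t), D. Then t is a δ⁺-variable introduced in U.*

*Proof.* We adapt the usual soundness argument, in which δ⁺-variables are read as choices of counterexamples (cf. [10]).

We may assume that a γ-variable is never used again once it has been replaced. Otherwise rename its later uses; this only splits vertices of R, so R stays acyclic.

Take the universe {0,1}. Let P hold of 1 only, and let all constants and function symbols have the constant value 0. Given arbitrary values for the δ⁻-variables, assign values to the rigid variables by recursion along the final graph R:

- A γ-variable that has been replaced gets the value of the term that replaced it.
- A δ⁺-variable introduced in U gets the least value that falsifies the side formula of its step, as that formula stood when the step was made. It gets 0 if there is no such value.
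- Every other rigid variable gets 0.

Each clause refers only to R-predecessors of the variable, so the recursion is well defined. Call the resulting valuations *admissible*, and call a sequent *refutable* if some admissible valuation falsifies it. By the first clause, the substitutions applied to the tree change no truth value under an admissible valuation. We may thus examine each step in the form it had when it was made.

If the conclusion of a step in U is refutable, then so is one of its premises:

- For α-, β-, γ- and other locally sound steps, keep the valuation.
- For a δ⁺-step, keep the valuation and use the second clause.
- For a δ⁻-step introducing a, reset a to a value that falsifies the side formula, and recompute the rigid variables. Only variables reachable from a in R can change. The conclusion does not contain a. Each of its rigid variables has an edge to a, and hence is not reachable from a. So its variables keep their values, and the premise is false.

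Axioms and conclusions of locally sound steps without premises are not refutable. Since U is closed, its root is therefore not refutable.

Now suppose that t is not a δ⁺-variable introduced in U. Under the admissible valuation that gives all δ⁻-variables the value 0, the term t has the value 0. Then P(t) and D are both false, a contradiction. ∎

By (N), the two copies of P(t), D cannot both be closed. Hence, under the deletion convention, the first part of Theorem 6.3 also holds with Cut, valid lemmas and valid axioms.

## 7 Conclusion

The non-permutability of β and δ⁺ rests on two facts: a γ-variable is shared by the branches of a β-step, and a parameter is introduced only once in the whole tree. The sequent G, D brings these two facts into conflict. Neither arithmetic, nor a proof transformation, nor a soundness theorem is needed to prove Theorem 6.3. That the conflict also arises in everyday mathematics is a separate point, which the (lim+) proof of [11] demonstrates.

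## Notes

**1.** A tableau that must start from a single formula can start from ¬(∃y.P(y) ⇒ G), followed by one α-step. The list in §6.1 then gains the formula ∃y.P(y) ⇒ G. Expanding it again yields only D and G, and it takes part in no axiom, so the proof is unchanged.

**2.** For roots without free variables, three steps are the minimum for a closed tree in which a β-step cannot be moved above a δ⁺-step. Suppose that a closed tree consists of these two steps alone. Do the β-step first, and then the δ⁺-step on each branch with its own parameter. The resulting leaves are the old ones up to the name of the parameter, so they are axioms.
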